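# Sharp Sampling Thresholds for Distributed Learning with Discretely Observed Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the slope function of a functional linear model in a Sobolev norm, from $N$ covariates recorded at the same $m$ points. Liu and Shi gave a condition on $m$ under which distributed spectral algorithms keep the rate of fully observed data. We determine the minimax risk in their model for all $N$ and $m$, on a cube of any dimension $d$. For covariates of smoothness $s$ and a source condition of order $\theta$, discretization costs exactly $\delta_m^{4\theta/(1+2\theta)}$, up to constants. Here $\delta_m=m^{-s/d}$ for the best deterministic points and $\delta_m=m^{-s/d-1/2}$ for the best random points. This lowers the known sufficient number of points by a power of $N$, to a level that is also necessary. It also shows that independent random points outperform every fixed grid. Distributed spectral algorithms attain these rates in expectation, without logarithmic factors, under a fourth-moment condition. If the covariance is known, the cost of a fixed grid drops to $m^{-4\theta s/d}$.

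## 1 Introduction

Let $\Omega=[0,1]^d$. The functional linear model relates a scalar response $Y$ to a random function $X$ through
$$Y=\int_\Omega \beta_0(t)X(t)\,dt+\epsilon. \tag{1.1}$$
Estimation of $\beta_0$ is well understood when $X$ is observed completely [9, 10, 24]. We consider the sample
$$S=\{(X_i(r_1),\dots,X_i(r_m),Y_i)\}_{i=1}^N,$$
in which independent copies of $X$ are recorded only at common points $r_1,\dots,r_m$. The loss is the squared norm of the Sobolev space $W^{\alpha,2}(\Omega)$.

Liu and Shi [15] studied this problem for $d=1$ and $X\in W^{\alpha,2}$. They replace the integral in (1.1) by a Riemann sum, run a spectral algorithm on each of $M$ blocks of $S$, and average the results. Under a source condition of order $\theta$ and eigenvalue decay $j^{-1/p}$, their main theorems state the rate $N^{-2\theta/(1+2\theta+p)}$, provided that $M$ is not too large and
$$m\ge N^{\frac{2+2\theta}{(2\alpha-1)(1+2\theta+p)}}. \tag{1.2}$$
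The bound is in probability under a fourth-moment condition. It is in expectation for Gaussian $X$, with an extra logarithm in (1.2). Their lower bound concerns completely observed covariates, so it does not show how many points are needed or what can be achieved with fewer.

We answer both questions. Let $X$ have Sobolev smoothness $s$, and put
$$q=\min\Big\{p,\ \frac{d}{2\alpha+2s+d}\Big\}. \tag{1.3}$$
Our main result is that the minimax risk is of order
$$N^{-\frac{2\theta}{1+2\theta+q}}+\delta_m^{\frac{4\theta}{1+2\theta}},\qquad 
\delta_m=\begin{cases}m^{-s/d}&\text{for deterministic points},\\ m^{-s/d-1/2}&\text{for random points}.\end{cases} \tag{1.4}$$
The lower bounds hold for every estimator and every placement of the points. The upper bounds hold in expectation under fourth moments, for distributed spectral algorithms with a suitable quadrature.

In the setting of [15], the factor $\frac{2+2\theta}{2\alpha-1}$ in (1.2) becomes $\frac{1+2\theta}{2\alpha}$ for deterministic points and $\frac{1+2\theta}{2\alpha+1}$ for random points. Neither can be reduced. For example, when $\alpha=1$, $\theta=1/2$ and $p=1/5$, condition (1.2) asks for $N^{15/11}$ points, while the true thresholds are $N^{5/11}$ and $N^{10/33}$. We also cover $d\ge2$, which [15] left open, and find the minimax rate on fixed grids when the covariance is known.

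Section 2 defines the algorithms and Section 3 states the results. Section 4 compares them with earlier work. The proofs are in Section 5 and the appendices.

## 2 Preliminaries

### 2.1 Basic Notations

We write $(f\otimes g)h=\langle f,h\rangle g$, and $A\preceq A'$ if $A'-A$ is positive. The norm of $W^a=W^{a,2}(\Omega)$ is $\|\cdot\|_a$, and that of $L^2(\Omega)$ is $\|\cdot\|_0$. Constants, including those hidden in $\lesssim,\gtrsim,\asymp$, depend only on the kernel, the filter and the parameters in the assumptions. They never depend on $N,m,M,\lambda$ or the particular model.

### 2.2 Sobolev Kernels

Fix $\alpha,s>d/2$. Let $H$ be $W^\alpha$ with any equivalent Hilbert norm $\|\cdot\|$, for example the unanchored norm used in [15]. Let $K$ be its reproducing kernel, $K_t=K(\cdot,t)$, and $c_K=\sup_t\|K_t\|$. The map $L_Kx=\int_\Omega x(t)K_t\,dt$ from $L^2(\Omega)$ to $H$ satisfies
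$$\langle L_Kx,f\rangle=\int_\Omega xf,\qquad \|L_Kx\|\le c_K\int_\Omega|x|. \tag{2.1}$$
It is injective because $H$ is dense in $L^2(\Omega)$. Put
$$Z=L_KX,\qquad T=\mathbb E[Z\otimes Z],$$
so that $Y=\langle Z,\beta_0\rangle+\epsilon$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $T$. If $L_C$ is the covariance operator of $X$, the unitary map $L_K^{1/2}:L^2(\Omega)\to H$ identifies the operator $L_K^{1/2}L_CL_K^{1/2}$ of [15] with $T$.

### 2.3 Filter Functions

**Definition 1.** A family of Borel functions $\{\Psi_\lambda:0<\lambda<1\}$ is a filter with qualification $\nu$ if, with $h_\lambda(x)=1-x\Psi_\lambda(x)$,
$$|\Psi_\lambda(x)|\le\frac{C_\Psi}{\lambda+x},\qquad |h_\lambda(x)|\le C_\Psi\Big(\frac{\lambda}{\lambda+x}\Big)^{\nu}\qquad(x\ge0). \tag{2.2}$$

This covers the three examples in [15]: Tikhonov regularization ($\nu=1$), its $k$-fold iteration ($\nu=k$) and gradient flow (every $\nu$). The definition in [15] imposes the second inequality only on a bounded interval. Such a filter satisfies (2.2) once it is set equal to $1/x$ beyond that interval.

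### 2.4 Distributed Spectral Regularization Algorithms

Let $Q:W^s\to H$ be a linear map such that $Qx$ depends only on $x(r_1),\dots,x(r_m)$. We use $U_i=QX_i$ in place of the unobserved $Z_i$. Split $\{1,\dots,N\}$ into blocks $S_1,\dots,S_M$ of size $n=N/M$, and define
$$\hat\Sigma_j=\frac1n\sum_{i\in S_j}U_i\otimes U_i,\qquad 
\bar\beta_\lambda=\frac1M\sum_{j=1}^M\Psi_\lambda(\hat\Sigma_j)\,\frac1n\sum_{i\in S_j}Y_iU_i. \tag{2.3}$$
The estimator of [15] is (2.3) with the Riemann sum $Q^{\rm S}x=\sum_{k<m}(r_{k+1}-r_k)x(r_k)K_{r_k}$. We use two further choices of $Q$, both built on a local polynomial reconstruction $\Pi$.

Let $\mathsf{Pol}$ be the space of polynomials of degree less than $\max\{\alpha,s\}$. On the unit cube, $\|\nabla P\|_\infty\lesssim\|P\|_\infty$ for $P\in\mathsf{Pol}$. Hence there is an integer $k_0$ with the following property. If a cube $I$ is cut into $k_0^d$ congruent closed subcubes and a point $t_i$ is chosen in each, then
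$$\|P\|_{L^\infty(I)}\le2\max_i|P(t_i)|\qquad(P\in\mathsf{Pol}). \tag{2.4}$$

Call a dyadic cube $I$ *occupied* if each of these subcubes contains a sampling point. In that case, select the point of smallest index in each subcube. Let $\Pi_Ix\in\mathsf{Pol}$ be the least squares fit to $x$ at the selected points.

For $t\in\Omega$, let $I$ be the smallest occupied dyadic cube that contains $t$ and has volume at least $1/m$. Boundary points are assigned to cubes by a fixed convention. Set $\Pi x(t)=\Pi_Ix(t)$, or $\Pi x(t)=0$ if no such cube exists.

For deterministic points we take $Q^{\rm F}x=L_K\Pi x$. For points drawn from a density $\omega$, we build $\Pi$ from the first $m'=\lfloor m/2\rfloor$ points only, and take
$$Q^{\rm R}x=L_K\Pi x+\frac1{m-m'}\sum_{k>m'}\frac{x(r_k)-\Pi x(r_k)}{\omega(r_k)}K_{r_k}. \tag{2.5}$$

## 3 Main Results

### 3.1 Assumptions

Fix $\theta>0$, $0<p\le1$, $\rho\ge3$ and $B,\sigma,\kappa,b>0$.

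**Assumption 1 (regularity of the slope function).** $\beta_0=T^\theta g_0$ for some $g_0\in H$ with $\|g_0\|\le B$.

**Assumption 2 (noise).** $\epsilon$ is independent of $X$, with $\mathbb E\epsilon=0$ and $\mathbb E\epsilon^2\le\sigma^2$.

**Assumption 3 (regularity of the covariate).** $X$ is a centered random element of $W^s$ with $\mathbb E\|X\|_s^2\le\kappa^2$. The eigenvalues satisfy $\mu_j\le bj^{-1/p}$, and
$$\mathbb E\Big(\int Xf\Big)^4\le\rho\Big[\mathbb E\Big(\int Xf\Big)^2\Big]^2\qquad(f\in L^2(\Omega)).$$

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3. For $d=1$ and $s=\alpha$, these are the hypotheses on the model in [15, Theorem 2].

**Assumption 4 (sampling scheme).** One of the following holds.

- **(F)** The points are deterministic, and every $t\in\Omega$ is within $C_0m^{-1/d}$ of one of them. We set $Q=Q^{\rm F}$ and $\delta_m=m^{-s/d}$.
- **(R)** The points are i.i.d. with a known density $\omega\ge\omega_0>0$, and independent of the data. We set $Q=Q^{\rm R}$ and $\delta_m=m^{-s/d-1/2}$.
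- **(S)** $d=1$, and the deterministic points $0=r_1<\dots<r_m=1$ have gaps at most $C_0/m$. We set $Q=Q^{\rm S}$ and $\delta_m=m^{-\min\{\alpha,s,1\}}$.

Random points are drawn once and shared by all covariates. Expectations include this draw.

### 3.2 Minimax Lower Bounds

**Theorem 1 (minimax lower bound).** Let $N,m\ge1$ and $\mathfrak R=\inf_{\hat\beta}\sup_{\mathcal P}\mathbb E\|\hat\beta-\beta_0\|^2$, where $\hat\beta$ ranges over all estimators based on $S$ and the points.

(a) For any deterministic points,
$$\mathfrak R\gtrsim N^{-\frac{2\theta}{1+2\theta+q}}+m^{-\frac sd\cdot\frac{4\theta}{1+2\theta}}.$$

(b) For random points with any joint law, independent of the data,
$$\mathfrak R\gtrsim N^{-\frac{2\theta}{1+2\theta+q}}+m^{-(\frac sd+\frac12)\frac{4\theta}{1+2\theta}}.$$

(c) For any deterministic points, if $\hat\beta$ may also use the law of $X$,
$$\mathfrak R\gtrsim N^{-\frac{2\theta}{1+2\theta+q}}+m^{-4\theta s/d}.$$

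All three bounds already hold for Gaussian $X$ and $\epsilon$.

### 3.3 Upper Bounds

**Theorem 2 (upper bound I).** Suppose that Assumptions 1–4 hold, that $N,m\ge2$, and that the filter has qualification $\nu\ge\theta$. Put
$$\lambda_*=\max\Big\{N^{-\frac1{1+2\theta+q}},\ \delta_m^{\frac2{1+2\theta}}\Big\},\qquad 
\zeta=\begin{cases}(\theta-1)_+&\text{if $X$ is Gaussian},\\(2\theta-1)_+&\text{otherwise}.\end{cases}$$
If $\lambda_*\le\lambda<1$ and $M\le N\lambda^{q+\zeta}$, then $\mathbb E\|\bar\beta_\lambda-\beta_0\|^2\lesssim\lambda^{2\theta}$. In particular, for $M\le N\lambda_*^{q+\zeta}$,
$$\mathbb E\|\bar\beta_{\lambda_*}-\beta_0\|^2\lesssim N^{-\frac{2\theta}{1+2\theta+q}}+\delta_m^{\frac{4\theta}{1+2\theta}}.$$

The value $M=1$ is always admissible, so Theorems 1 and 2 give the following.

**Corollary 1 (sharp thresholds).** Under (F) or (R), the minimax risk over $\mathcal P$ has the order (1.4). The rate $N^{-2\theta/(1+2\theta+q)}$ of completely observed data is attainable if and only if
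$$m\gtrsim N^{\frac{d(1+2\theta)}{2s(1+2\theta+q)}}\quad\text{under (F)},\qquad m\gtrsim N^{\frac{d(1+2\theta)}{(2s+d)(1+2\theta+q)}}\quad\text{under (R)}.$$

Theorem 1(c) is also sharp. On a fixed grid, the divisor $1+2\theta$ in the exponent of $m$ is therefore exactly the price of not knowing the covariance.

**Theorem 3 (upper bound II).** Suppose that Assumptions 1–3 and (F) hold, and that the covariance of $X$ is known. There is an estimator $\tilde\beta$ with
$$\mathbb E\|\tilde\beta-\beta_0\|^2\lesssim N^{-\frac{2\theta}{1+2\theta+q}}+m^{-4\theta s/d}.$$
It is an average of $N$ terms that each use one observation, so it can be computed on any number of machines.

## 4 Discussions and Comparisons

### 4.1 Discussions on Assumption 3

The smoothness of $X$ by itself forces $\mu_j\lesssim j^{-1-2(\alpha+s)/d}$ (Lemma 1). This is why $q$ replaces $p$. In the setting of [15], the hypothesis $\mu_j\asymp j^{-1/p}$ of the lower bound there cannot hold when $p>1/(4\alpha+1)$. For such $p$, Theorem 2 also improves the exponent of $N$.

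### 4.2 Comparisons with Related Results

**Sampling points.** Take $d=1$, $s=\alpha$, $D=1+2\theta+p$ and $\lambda=N^{-1/D}$. The following numbers of points give the rate $N^{-2\theta/D}$ considered in [15].

| Result | Points required | Necessary for all estimators? |
|---|---|---|
| [15], as stated | $N^{\frac{2+2\theta}{(2\alpha-1)D}}$ | no |
| Theorem 2, (S) | $N^{\frac{1+2\theta}{2\min\{\alpha,1\}D}}$ | yes, on fixed grids, if $\alpha\le1$ |
| Theorem 2, (F) | $N^{\frac{1+2\theta}{2\alpha D}}$ | yes, on fixed grids |
| Theorem 2, (R) | $N^{\frac{1+2\theta}{(2\alpha+1)D}}$ | yes, on all random grids |

For $\alpha\le3/2$, the second row improves (1.2) for the very estimator of [15].

For large $\alpha$, the quadrature has to be changed. The Riemann sum error $m^{-\alpha+1/2}$ in [15, Lemma 10] fails for the function $t\mapsto t$ when $\alpha>3/2$, and this affects the estimator. To see it, take equally spaced points with gap $h$. Let $X$ be a Gaussian multiple of the constant function $1$, and let $\beta_0$ be a fixed nonzero multiple of $L_K1$. Under (S), $\bar\beta_\lambda$ is a multiple of $Q^{\rm S}1$. The function $f(t)=t-(1-h)/2$ satisfies $\langle Q^{\rm S}1,f\rangle=0$ and $\langle L_K1,f\rangle=h/2$. Hence $\|\bar\beta_\lambda-\beta_0\|^2\gtrsim m^{-2}$, and (1.2) does not suffice for Riemann sums when $\alpha>3/2+1/\theta$.

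**Machines.** With the same $\lambda$, Theorem 2 allows $M\le N^{\min\{1+2\theta,2\}/D}$. This contains the range in [15, Theorem 2] for $\theta\le(3+p)/2$; the supremum in that theorem is stated for $\theta\le1/2$. For Gaussian $X$ we allow $M\le N^{\min\{1+2\theta,2+\theta\}/D}$, which contains the range in [15, Theorem 3] for $\theta\le1+p$.

For larger $\theta$ we do not claim the ranges of $M$ stated there. The bias estimate in [15, Lemma 2] treats $T^\theta$ as diagonal in the eigenbasis of the empirical operator. Remark 2 below shows that our Gaussian restriction for $\theta>1$ is needed for a uniform bound, even with complete observations. Any restriction on $M$ disappears if each machine transmits $\hat\Sigma_j$ and $\sum_{i\in S_j}Y_iU_i$. This takes $O(m^2)$ numbers and reproduces the estimator with $M=1$.

**Other statistical work.** Spectral and distributed methods for completely observed covariates are analyzed in [9, 14]. Upper bounds with a discretization term appear in [12, 21].

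Recent sharp rates concern noisy measurements. Yan and Yao [22, 23] treat independent sampling points for each curve. Cai and Li [4] treat two sampling schemes with a fixed trigonometric eigenbasis; see also [19]. These results do not yield (1.4), where the points are common to all curves, the eigenfunctions are arbitrary and unknown, and the loss is the Sobolev norm.

**Borrowed ideas.** The quadrature orders $m^{-s/d}$ and $m^{-s/d-1/2}$, the control variate in (2.5), and the use of bumps hidden between the points go back to Bakhvalov [1]. Krieg, Novak and Sonnleitner [13] showed that i.i.d. points attain the optimal order; Lemma 4 is a Hilbert-valued version of these facts. Patilea and Wang [17] used control variates for integrals of functional data.

The exponent $2\theta/(1+2\theta)$ is familiar from inverse problems with a perturbed operator [11, 18]. Lemma 5 is a regularized form of the lower-tail bounds for sample covariances under fourth moments [16]. A sign symmetry like the one in our Gaussian case is used in distributed principal component analysis [8].

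To our knowledge, the minimax rates and thresholds above are new. They rest on two steps. Proposition 1 bounds the risk linearly in the mean squared quadrature error. The construction in Section 5.2 shows that a hidden bump of mass $\delta$ can move the slope by $\delta^{2\theta/(1+2\theta)}$ without changing the data.

### 4.3 Further Discussion

Three questions remain. Our choice of $\lambda$ uses $\theta$, $q$ and $s$, so a data-driven choice would be useful. Scheme (R) requires the density $\omega$ to be known. Finally, we do not claim that the range of $M$ is optimal for non-Gaussian covariates.

## 5 Convergence Analysis

### 5.1 Deriving Upper Bounds

We first extend the moment condition. Functionals $x\mapsto\int xf$ with $f\in L^2(\Omega)$ separate the points of $W^s$, so they are dense in its dual. If $\ell_k\to\ell$ in the dual norm, then $\ell_k(X)\to\ell(X)$ pointwise and in mean square. Fatou's lemma gives $\mathbb E\ell(X)^4\le\rho(\mathbb E\ell(X)^2)^2$ for every bounded linear functional $\ell$ on $W^s$.

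For a bounded linear map $\Lambda:W^s\to H$, expansion in an orthonormal basis and the Cauchy–Schwarz inequality then give
$$\mathbb E\big[\|\Lambda X\|^2\ell(X)^2\big]\le\rho\,\mathbb E\|\Lambda X\|^2\,\mathbb E\ell(X)^2. \tag{5.1}$$
We also note that $\|T\|\le b$ and $\|\beta_0\|\le Bb^\theta$.

**Lemma 1.** Under Assumption 3, $\mu_j\lesssim j^{-1/q}$.

*Proof.* Let $P_\ell$ be the $L^2$ projection onto functions that belong to $\mathsf{Pol}$ on each dyadic cube of side $2^{-\ell}$. Its rank is $J_\ell\asymp2^{\ell d}$. By (2.1) and (A.2),
$$\|L_K(x-P_\ell x)\|=\sup_{\|f\|\le1}\int(x-P_\ell x)(f-P_\ell f)\lesssim2^{-\ell(s+\alpha)}\|x\|_s.$$
The vector $L_KP_\ell X$ lies in a fixed space of dimension $J_\ell$. Among such spaces, the leading eigenspace of $T$ minimizes the mean squared distance to $Z$. Therefore
$$J_\ell\,\mu_{2J_\ell}\le\sum_{j>J_\ell}\mu_j\le\mathbb E\|Z-L_KP_\ell X\|^2\lesssim J_\ell^{-2(\alpha+s)/d}.$$
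Monotonicity gives $\mu_j\lesssim j^{-1-2(\alpha+s)/d}$. Combine this with $\mu_j\le bj^{-1/p}$. ∎

Until the proof of Theorem 2, $Q$ is an arbitrary deterministic bounded map of finite rank, and no constant depends on it. For $u>0$ put
$$U=QX,\qquad\Sigma=\mathbb E[U\otimes U],\qquad\Delta^2=\mathbb E\|U-Z\|^2,\qquad\mathcal N(u)=\operatorname{Tr}\big(\Sigma(u+\Sigma)^{-1}\big).$$
Write $\hat\Sigma=\hat\Sigma_1$, $R=u(u+\Sigma)^{-1}$ and $\hat R=u(u+\hat\Sigma)^{-1}$. Both $\Sigma$ and $\hat\Sigma$ vanish on the orthogonal complement of the range of $Q$, so the matrix inequalities of [2, Chapter V] apply to them.

The next lemma transfers the assumptions from $T$ to $\Sigma$. It perturbs square-root factors of the operators, which gives the error $\Delta^2/u$ in place of $\Delta^2/u^2$.

**Lemma 2.** For every fixed $a>0$ and all $u>0$,
$$\mathcal N(u)\lesssim u^{-q}+\frac{\Delta^2}u,\qquad\|R^a\beta_0\|^2\lesssim u^{2\min\{a,\theta\}}+\frac{\Delta^2}u. \tag{5.2}$$

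*Proof.* Let $\{\phi_j\}$ be an orthonormal eigenbasis of $T$. We have
$$\langle\phi_j,\Sigma\phi_j\rangle\le2\langle\phi_j,T\phi_j\rangle+2\mathbb E\langle U-Z,\phi_j\rangle^2.$$
By Lemma 1 and $q<1$,
$$\mathcal N(u)\le\sum_j\min\Big\{1,\frac{\langle\phi_j,\Sigma\phi_j\rangle}u\Big\}\le\int_0^\infty\min\Big\{1,\frac{Cx^{-1/q}}u\Big\}dx+\frac{2\Delta^2}u\lesssim u^{-q}+\frac{\Delta^2}u.$$

Define $A,A':H\to L^2(\mathbb P)$ by $Af=\langle Z,f\rangle$ and $A'f=\langle U,f\rangle$. Then $T=A^*A$, $\Sigma=A'^*A'$ and $\|A-A'\|\le\Delta$. Moreover,
$$T-\Sigma=A'^*(A-A')+(A-A')^*A.$$
For $v>0$, both $\|(v+\Sigma)^{-1}A'^*\|$ and $\|A(v+T)^{-1}\|$ are at most $1/(2\sqrt v)$. The resolvent identity gives
$$\|(v+\Sigma)^{-1}-(v+T)^{-1}\|\le\Delta v^{-3/2}. \tag{5.3}$$

Let $R_T=u(u+T)^{-1}$. For $0<a<1$, the formula $x^{-a}=\frac{\sin\pi a}\pi\int_0^\infty v^{-a}(x+v)^{-1}dv$ and (5.3) give
$$\|R^a-R_T^a\|\le u^a\,\frac{\sin\pi a}\pi\int_0^\infty\frac{\Delta\,dv}{v^a(u+v)^{3/2}}\le\frac\Delta{\sqrt u}.$$
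For $a=1$, the same bound follows directly from (5.3). For general $a$, apply it to the exponent $a/\lceil a\rceil$ and telescope the product of contractions. This gives $\|R^a-R_T^a\|\le\lceil a\rceil\Delta/\sqrt u$.

Finally, $\|R_T^aT^\theta g_0\|\le Bb^{(\theta-a)_+}u^{\min\{a,\theta\}}$ by the spectral theorem. ∎

We next control every power of the empirical resolvent using only four moments.

**Lemma 3.** Let $a>0$, $k=\lceil a-\frac12\rceil$ and $n\ge1024\rho\,\mathcal N(u)$. For every deterministic $f\in H$,
$$\mathbb E\|\hat R^af\|^2\le4\|R^af\|^2+4\rho k^2\frac{\mathcal N(u)}n\|R^{1/2}f\|^2+e^{-n/(32\rho^2)}\|f\|^2.$$

*Proof.* Let $\mathcal G$ be the event $\{\hat R\preceq2R\}$. By Lemma 5 and $\|\hat R\|\le1$, its complement contributes at most the last term.

Applying the identity $f=\hat R^{-1}Rf+(\Sigma-\hat\Sigma)(u+\Sigma)^{-1}f$ successively $k$ times gives
$$\hat R^af=\hat R^{a-k}R^kf+\sum_{i=0}^{k-1}\hat R^{a-i}(\Sigma-\hat\Sigma)f_i,\qquad f_i=(u+\Sigma)^{-1}R^if. \tag{5.4}$$

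Put $\gamma=2(a-k)\in(-1,1]$. If $\gamma\ge0$, the Löwner–Heinz inequality gives $\hat R^\gamma\preceq2R^\gamma$ on $\mathcal G$. If $\gamma<0$, operator concavity of $x^{|\gamma|}$ gives
$$\mathbb E\hat R^\gamma=\mathbb E(1+\hat\Sigma/u)^{|\gamma|}\preceq R^\gamma.$$
In both cases, $\mathbb E[\mathbb I_{\mathcal G}\|\hat R^{a-k}R^kf\|^2]\le2\|R^af\|^2$.

In the sum in (5.4) we have $a-i>1/2$, so $\hat R^{2(a-i)}\preceq\hat R\preceq2R$ on $\mathcal G$. Independence and (5.1) give
$$\begin{aligned}\mathbb E\big[\mathbb I_{\mathcal G}\|\hat R^{a-i}(\Sigma-\hat\Sigma)f_i\|^2\big]
&\le\frac2n\,\mathbb E\big[\|R^{1/2}U\|^2\langle U,f_i\rangle^2\big]\\
&\le\frac{2\rho}n\,u\,\mathcal N(u)\langle f_i,\Sigma f_i\rangle\le\frac{2\rho\,\mathcal N(u)}n\|R^{1/2}f\|^2.\end{aligned}$$
The last step uses $u\Sigma(u+\Sigma)^{-2}\preceq R$. Minkowski's inequality in (5.4) completes the proof. ∎

**Proposition 1.** Suppose that Assumptions 1–3 hold and $\nu\ge\theta$. If $N^{-1/(1+2\theta+q)}\le\lambda<1$ and $n\ge\lambda^{-q-\zeta}$, then
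$$\mathbb E\|\bar\beta_\lambda-\beta_0\|^2\lesssim\Xi:=\lambda^{2\theta}+\Delta^2/\lambda.$$

*Proof.* Write $Y_i=\langle U_i,\beta_0\rangle+D_i+\epsilon_i$ with $D_i=\langle Z_i-U_i,\beta_0\rangle$. Then $\bar\beta_\lambda-\beta_0=F_1+F_2-F_3$, where
$$F_1=\frac1N\sum_j\sum_{i\in S_j}D_i\Psi_\lambda(\hat\Sigma_j)U_i,\qquad F_2=\frac1N\sum_j\sum_{i\in S_j}\epsilon_i\Psi_\lambda(\hat\Sigma_j)U_i,\qquad F_3=\frac1M\sum_jh_\lambda(\hat\Sigma_j)\beta_0.$$

*Discretization.* The map $(y_i)\mapsto n^{-1/2}\sum_{i\in S_j}y_i\Psi_\lambda(\hat\Sigma_j)U_i$ from $\mathbb R^n$ to $H$ has squared norm $\|\Psi_\lambda(\hat\Sigma_j)^2\hat\Sigma_j\|\le C_\Psi^2/\lambda$. By convexity,
$$\mathbb E\|F_1\|^2\le C_\Psi^2\lambda^{-1}\mathbb ED_1^2\lesssim\Delta^2/\lambda.$$

*Noise.* Condition on the covariates. Then use (2.2), the concavity of $A\mapsto\operatorname{Tr}(A(\lambda+A)^{-1})$, and Lemma 2:
$$\mathbb E\|F_2\|^2\le\frac{\sigma^2}N\mathbb E\operatorname{Tr}\big(\Psi_\lambda(\hat\Sigma)^2\hat\Sigma\big)\lesssim\frac{\mathcal N(\lambda)}{N\lambda}\lesssim\frac{\lambda^{-q}+\Delta^2/\lambda}{N\lambda}\le\Xi.$$
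The last inequality holds because $N\lambda\ge\lambda^{-2\theta-q}\ge1$.

*Bias.* If $\Delta^2>\lambda$, then $\|F_3\|^2\lesssim1\le\Xi$. So suppose that $\Delta^2\le\lambda$.

By Lemma 2, there is a constant $C_1\ge1$ such that $u=C_1\lambda$ satisfies $1024\rho\,\mathcal N(u)\le\lambda^{-q}\le n$. Thus Lemma 3 applies with this $u$, and $e^{-n/(32\rho^2)}\lesssim\lambda^{2\theta}$. Put $\eta=\lambda^{-q}/n$, so that $\eta\le\lambda^\zeta\le1$.

Since $|h_\lambda(x)|\le C_\Psi(u/(u+x))^\theta$, Lemmas 2 and 3 give
$$\mathbb E\|h_\lambda(\hat\Sigma)\beta_0\|^2\lesssim\|R^\theta\beta_0\|^2+\eta\|R^{1/2}\beta_0\|^2+\lambda^{2\theta}\lesssim\Xi+\eta\lambda^{\min\{1,2\theta\}}. \tag{5.5}$$
If $\zeta=(2\theta-1)_+$, the right side is $O(\Xi)$. Convexity then gives $\mathbb E\|F_3\|^2\lesssim\Xi$.

*Bias for Gaussian $X$.* Put $\bar h=\mathbb Eh_\lambda(\hat\Sigma)$. The blocks are independent, so
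$$\mathbb E\|F_3\|^2\le\|\bar h\beta_0\|^2+M^{-1}\mathbb E\|h_\lambda(\hat\Sigma)\beta_0\|^2.$$
The second term is $O(\Xi)$ by (5.5), because $\eta/M=\lambda^{-q}/N\le\lambda^{2\theta}$.

Let $\{\varphi_j\}$ be an orthonormal eigenbasis of $\Sigma$, with $R\varphi_j=y_j\varphi_j$. Changing the sign of one coordinate in this basis preserves the law of $U$. So $\bar h$ commutes with every such reflection and is diagonal in this basis. By Lemma 3 with $a=\theta/2$,
$$|\langle\varphi_j,\bar h\varphi_j\rangle|\le C_\Psi\mathbb E\|\hat R^{\theta/2}\varphi_j\|^2\lesssim y_j^\theta+\eta y_j+\lambda^\theta.$$
Lemma 2 and $\eta\le\lambda^{(\theta-1)_+}$ now give
$$\|\bar h\beta_0\|^2\lesssim\|R^\theta\beta_0\|^2+\eta^2\|R\beta_0\|^2+\lambda^{2\theta}\lesssim\Xi+\eta^2\lambda^{2\min\{1,\theta\}}\lesssim\Xi.\qquad∎$$

*Proof of Theorem 2.* Apply Proposition 1 conditionally on the points. The bound is affine in $\Delta^2$, with constants that do not depend on $Q$. By Lemma 4 and Fubini's theorem, the average of $\Delta^2$ over the points is $O(\kappa^2\delta_m^2)$. The risk is therefore $O(\lambda^{2\theta}+\delta_m^2/\lambda)$. Finally, $\delta_m^2\le\lambda^{1+2\theta}$ because $\lambda\ge\lambda_*$. ∎

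*Proof of Theorem 3.* Let $\tilde Z$ be the best mean square approximation to $Z$ of the form $\sum_kX(r_k)f_k$ with deterministic $f_k\in H$. The $f_k$ can be computed from the covariance. Put $\tilde T=\mathbb E[\tilde Z\otimes\tilde Z]$. The normal equations $\mathbb E[X(r_k)(Z-\tilde Z)]=0$ imply
$$\mathbb E[Y\tilde Z]=\tilde T\beta_0,\qquad T-\tilde T=\mathbb E[(Z-\tilde Z)\otimes(Z-\tilde Z)].$$
By Lemma 4, $\|T-\tilde T\|\le\mathbb E\|Z-Q^{\rm F}X\|^2\le C_2m^{-2s/d}$.

Take $\lambda=\max\{N^{-1/(1+2\theta+q)},\,2C_2m^{-2s/d}\}$, and let $P$ be the spectral projection of $T$ for $[\lambda,\infty)$. Its rank is $O(\lambda^{-q})$ by Lemma 1. On its range, $A=P\tilde TP$ satisfies $A\succeq\lambda/2$. Define
$$\tilde\beta=\frac1N\sum_{i=1}^NY_iA^{-1}P\tilde Z_i.$$
Since $PT(1-P)=0$,
$$\mathbb E\tilde\beta-\beta_0=A^{-1}P(\tilde T-T)(1-P)\beta_0-(1-P)\beta_0.$$
This has norm at most $2\|(1-P)\beta_0\|\le2B\lambda^\theta$. By (5.1),
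$$\mathbb E\|\tilde\beta-\mathbb E\tilde\beta\|^2\le\frac{\sigma^2+\rho\langle\beta_0,T\beta_0\rangle}N\operatorname{Tr}A^{-1}\lesssim\frac{\lambda^{-1-q}}N\le\lambda^{2\theta}.\qquad∎$$

### 5.2 Establishing Lower Rates

Fix smooth functions $\chi_1,\chi_2$ such that $e_1=L_K\chi_1$ and $e_2=L_K\chi_2$ are orthonormal in $H$. The function $e_1$ is continuous and nonzero. After a change of sign, $e_1\ge c_0>0$ on some cube $I_0\subset\Omega$.

Fix a nonzero function $\psi\ge0$ in $C_c^\infty((0,1)^d)$. For an integer $G\ge1$, cut $I_0$ into $G^d$ congruent cubes $I$. Let $\psi_I$ be the rescaled copy of $\psi$ on $I$, and let $V_G$ be the span of the $\psi_I$. Then
$$\|x\|_a\lesssim G^a\|x\|_0\qquad(x\in V_G,\ a\in\{\alpha,s\}). \tag{5.6}$$
For integer orders, this follows by scaling and disjointness of supports. For other orders, use the interpolation inequality $\|x\|_a\lesssim\|x\|_0^{1-a/k}\|x\|_k^{a/k}$ with $k=\lceil a\rceil$.

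*Proof of Theorem 1.* Throughout, $\epsilon\sim N(0,\sigma^2)$ and the $\xi_j$ are independent standard normal variables. The fourth-moment condition holds because $\rho\ge3$. It suffices to bound the risk below by each term separately.

**Step 1: the term in $N$.** For $x\in V_G$, (2.1) and (5.6) give
$$\|x\|_0^2=\langle L_Kx,x\rangle\lesssim G^\alpha\|L_Kx\|\,\|x\|_0.$$
Hence $\|x\|_s\lesssim G^{\alpha+s}\|L_Kx\|$. By counting dimensions, we can choose $x_j\in V_{\lceil(j+3)^{1/d}\rceil}$ inductively so that
$$\{L_Kx_j\}_{j\ge1}\text{ is orthonormal},\qquad\|x_j\|_s\lesssim j^{(\alpha+s)/d}. \tag{5.7}$$
The count leaves room to make all $L_Kx_j$ orthogonal to three prescribed vectors, which we use in the remarks below.

Put $J=\lceil N^{q/(1+2\theta+q)}\rceil$ and $\mu=cJ^{-1/q}$. Consider
$$X=\sqrt\mu\sum_{j\le J}\xi_jx_j,\qquad\beta_\iota=\frac{B\mu^\theta}{\sqrt J}\sum_{j\le J}\iota_jL_Kx_j,\qquad\iota\in\{-1,1\}^J.$$
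Here $T$ is $\mu$ times a projection of rank $J$, and $\mathbb E\|X\|_s^2\lesssim\mu J^{1+2(\alpha+s)/d}\le c$. For small $c$, all these models belong to $\mathcal P$.

Suppose that the $X_i$ are observed completely. If $\iota$ and $\iota'$ differ in one coordinate, the Kullback–Leibler divergence between the two sample laws is
$$\frac{2NB^2\mu^{1+2\theta}}{\sigma^2J}\le\frac{2B^2c^{1+2\theta}}{\sigma^2}\le\frac12$$
for small $c$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Under the uniform prior on $\iota$, any estimator therefore gets each sign wrong with probability at least $1/4$ (Assouad's argument [20, Chapter 2]). Each wrong sign costs at least $B^2\mu^{2\theta}/J$. Thus
$$\mathfrak R\ge B^2\mu^{2\theta}/4\gtrsim N^{-2\theta/(1+2\theta+q)}.$$
The law of $X$ is the same in all these models, so the bound applies in (a), (b) and (c).

**Step 2: a function that the points miss.** Take $G=\lceil(2m)^{1/d}\rceil$.

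If the points are deterministic, at least half of the $G^d$ cubes have no point in their interior. Let $w=cG^{-s}\sum_I\psi_I$, summing over those cubes.

If the points are random, some fixed cube $I$ has a point in its interior with probability at most $m/G^d\le1/2$. Let $w=cG^{d/2-s}\psi_I$.

In both cases $w$ is deterministic, nonnegative and supported in $I_0$. It vanishes at all the points with probability at least $1/2$. For small $c$, (5.6) gives $\|w\|_s\le1$. Its mass $\delta=\int w$ satisfies
$$\delta\asymp m^{-s/d}\quad\text{(deterministic points)},\qquad\delta\asymp m^{-s/d-1/2}\quad\text{(random points)}.$$
By (2.1),
$$c_0\delta\le\langle L_Kw,e_1\rangle\le\|L_Kw\|\le c_K\delta. \tag{5.8}$$
Put $\tau=\delta^{1/(1+2\theta)}$, so that $\delta/\tau=\tau^{2\theta}$. Decreasing $c$, we may assume for all $m$ that $\tau\le1/3$ and $c_K\delta\le\tau/2$.

**Step 3: parts (a) and (b).** For $i\in\{0,1\}$, define
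$$X^{(i)}=c_1\big(\xi_1\chi_1+\xi_2(\tau\chi_2+iw)\big),\qquad z_i=\tau e_2+iL_Kw.$$
Write $z_i=\gamma_ie_1+\tau_if_i$, where $\tau_i>0$ and $f_i$ is a unit vector orthogonal to $e_1$. By (5.8),
$$\gamma_0=0,\qquad c_0\delta\le\gamma_1\le c_K\delta,\qquad\tau/2\le\tau_i\le\|z_i\|\le3\tau/2\le1/2.$$
Define the slopes
$$\beta^{(i)}=c_2v_i,\qquad v_i=e_1-\frac{\gamma_i}{\tau_i}f_i.$$

We check that both models lie in $\mathcal P$. In model $i$ we have $T=c_1^2\Gamma$, where $\Gamma=e_1\otimes e_1+z_i\otimes z_i$. This has rank two, so Assumption 3 holds for a small constant $c_1$.

On the span of $e_1$ and $f_i$, the determinant of $\Gamma$ is $\tau_i^2$ and its larger eigenvalue lies in $[1,5/4]$. Its smaller eigenvalue $g$ therefore lies in $[\tau^2/5,1/4]$. Let $\varphi$ be a unit eigenvector for $g$. From $\Gamma e_1=e_1+\gamma_iz_i$ we get
$$(1-g)|\langle e_1,\varphi\rangle|\le\gamma_i\|z_i\|,$$
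so $|\langle e_1,\varphi\rangle|\le\gamma_i$. Consequently,
$$|\langle v_i,\varphi\rangle|\le\gamma_i+\frac{2\gamma_i}\tau\le3c_K\tau^{2\theta}\le3c_K(5g)^\theta.$$
Since also $\|v_i\|\le2$, we can write $v_i=\Gamma^\theta y$ with $\|y\|\le2+3c_K5^\theta$. So Assumption 1 holds for a small constant $c_2$.

We have $\langle v_i,e_1\rangle=1$ and $\langle v_i,z_i\rangle=0$. Hence $Y=c_1c_2\xi_1+\epsilon$ in both models. Generate the two samples from the same normal variables and the same points. They coincide whenever $w$ vanishes at the points, which has probability at least $1/2$. The sum of the two risks of any estimator is therefore at least
$$\frac14\|\beta^{(1)}-\beta^{(0)}\|^2=\frac{c_2^2\gamma_1^2}{4\tau_1^2}\gtrsim\frac{\delta^2}{\tau^2}=\delta^{\frac{4\theta}{1+2\theta}}.$$

**Step 4: part (c).** Take $X=c_1\xi_1w$, with $w$ constructed for deterministic points. Then $T$ has rank one, with eigenvalue $\mu_1=c_1^2\|L_Kw\|^2\gtrsim\delta^2$ and a unit eigenvector $\phi$. The two slopes $\pm B\mu_1^\theta\phi$ give models in $\mathcal P$ with the same law of $X$.

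In both models, all recorded values of $X$ are zero and $Y$ has the same centered normal law. The risk is therefore at least $B^2\mu_1^{2\theta}\gtrsim m^{-4\theta s/d}$. ∎

**Remark 1.** Finite rank is not essential in Steps 3 and 4. Suppose that $p<d/(2\alpha+2s+d)$. Choose the $x_j$ in (5.7) with $L_Kx_j$ orthogonal to $e_1$, $e_2$ and $L_Kw$. Add the same independent Gaussian series $c\sum_jj^{-1/(2p)}\xi_j'x_j$ to both covariates. It converges in mean square in $W^s$ and adds an orthogonal block to $T$. It changes neither $Y$ nor the source condition. So the terms in $m$ persist under the two-sided condition $\mu_j\asymp j^{-1/p}$.

**Remark 2.** The exponent $\zeta=\theta-1$ for Gaussian $X$ and $\theta>1$ cannot be lowered in general. Consider gradient flow, $h_\lambda(x)=e^{-x/\lambda}$, with exact features $U=Z$. Let $J=\lfloor\lambda^{-q}\rfloor\le n$, choose $L_Kx_j\perp e_1$ in (5.7), and take
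$$X=c_1\Big(\xi_0\chi_1+\sqrt\lambda\sum_{j\le J}\xi_jx_j\Big),\qquad\beta_0=c_2e_1.$$
This model is in $\mathcal P$ for small $c_1,c_2$. Let $P$ be the projection onto $e_1^\perp$.

We have $\mathbb E\|\hat\Sigma\|\lesssim1$. Also $\mathbb E\|P\hat\Sigma P\|\lesssim\lambda$, because an $n\times J$ standard Gaussian matrix has mean squared operator norm $O(n)$. Moreover, $\|P\hat\Sigma e_1\|^2$ is $c_1^4\lambda n^{-2}$ times a product of independent chi-square variables with $n$ and $J$ degrees of freedom. So, with probability at least $1/2$, the first eigenvalue of $\hat\Sigma$ is $O(1)$, all the others are $O(\lambda)$, and $\|P\hat\Sigma e_1\|^2\gtrsim\lambda J/n$.

Let $e'$ be the component of $e_1$ orthogonal to the leading eigenvector of $\hat\Sigma$. Then
$$\|P\hat\Sigma e_1\|\le\|(\hat\Sigma-\|\hat\Sigma\|)e_1\|\le\|\hat\Sigma\|\,\|e'\|.$$
On the event above, $\langle e_1,e^{-\hat\Sigma/\lambda}e_1\rangle\gtrsim\|e'\|^2\gtrsim\lambda J/n$. Therefore $\|\mathbb E\bar\beta_\lambda-\beta_0\|\gtrsim\lambda^{1-q}/n$. A uniform risk bound $O(\lambda^{2\theta})$ thus forces $n\gtrsim\lambda^{-q-(\theta-1)}$.

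## Appendix A. Sobolev Inequalities

Let $a>d/2$, and let $|f|_{a,I}$ be the Sobolev–Slobodeckij seminorm on a cube $I$ of side $h$. The Bramble–Hilbert lemma, including its fractional version [7], together with the Sobolev embedding and scaling, gives
$$\inf_{\deg P<a}\|f-P\|_{L^\infty(I)}\lesssim h^{a-d/2}|f|_{a,I}. \tag{A.1}$$
Over non-overlapping cubes, the squared seminorms sum to $O(\|f\|_a^2)$.

Let $\mathcal D_\ell$ be the set of dyadic cubes of side $2^{-\ell}$, and put $E_I(f)=\inf_{P\in\mathsf{Pol}}\|f-P\|_{L^\infty(I)}$. Then
$$\sum_{I\in\mathcal D_\ell}|I|\,E_I(f)^2\lesssim2^{-2\ell a}\|f\|_a^2\qquad(a\in\{\alpha,s\}). \tag{A.2}$$
We also use the algebra property $\|fg\|_a\lesssim\|f\|_a\|g\|_a$ for $d=1$ and $1/2<a\le1$. It follows from the definition of the seminorm and the embedding into $L^\infty$ [5, 6].

**Lemma 4.** Under Assumption 4, $\mathbb E\|Qx-L_Kx\|^2\lesssim\delta_m^2\|x\|_s^2$ for every fixed $x\in W^s$. The expectation is over the points.

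*Proof.* We first treat (F) and (R) together. The least squares fit reproduces $\mathsf{Pol}$ and does not increase the Euclidean norm of the sampled values. By (2.4), every occupied cube satisfies
$$\|x-\Pi_Ix\|_{L^\infty(I)}\le(1+2k_0^{d/2})E_I(x).$$
For $I\in\mathcal D_\ell$,
$$\mathbb P(I\text{ is not occupied})\le C\exp(-cm2^{-\ell d}). \tag{A.3}$$
Under (R), this is a union bound over the $k_0^d$ subcubes. Under (F), $I$ is occupied as soon as $m2^{-\ell d}\ge(2k_0C_0)^d$, and otherwise (A.3) holds for large $C$.

Let $\ell_m=\lfloor d^{-1}\log_2m\rfloor$. If $\Pi x(t)$ is computed at a level $\ell<\ell_m$, the cube of level $\ell+1$ containing $t$ is not occupied. So level $\ell$ is used at $t$ with probability at most $C\exp(-c'm2^{-\ell d})$. The same bound is trivial for $\ell=\ell_m$, since $m2^{-\ell_md}\le2^d$. No level is used with probability at most $Ce^{-cm}$.

Integrating over $t$ and applying (A.2), we obtain
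$$\mathbb E\|x-\Pi x\|_0^2\lesssim\Big(e^{-cm}+\sum_{\ell=0}^{\ell_m}2^{-2\ell s}e^{-c'm2^{-\ell d}}\Big)\|x\|_s^2\lesssim m^{-2s/d}\|x\|_s^2. \tag{A.4}$$
The last step holds because $\sum_\ell(m2^{-\ell d})^{2s/d}e^{-c'm2^{-\ell d}}$ is bounded uniformly in $m$. Together with (2.1), this proves the claim under (F).

Under (R), condition on the first $m'$ points. The summands in (2.5) are then independent, with mean $L_K(x-\Pi x)$ and second moment at most $c_K^2\omega_0^{-1}\|x-\Pi x\|_0^2$. By (A.4),
$$\mathbb E\|Q^{\rm R}x-L_Kx\|^2\lesssim m^{-1}\,\mathbb E\|x-\Pi x\|_0^2\lesssim m^{-2s/d-1}\|x\|_s^2.$$

Under (S), let $a=\min\{\alpha,s,1\}$, $I_k=[r_k,r_{k+1}]$ and $\|f\|\le1$. Apply (A.1) to $xf$, noting that polynomials of degree less than $a$ are constants. The Cauchy–Schwarz inequality and the algebra property give
$$|\langle Q^{\rm S}x-L_Kx,f\rangle|\lesssim\sum_k|I_k|^{a+1/2}|xf|_{a,I_k}\lesssim m^{-a}\|xf\|_a\lesssim m^{-a}\|x\|_s.\qquad∎$$

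## Appendix B. A Technical Lemma

**Lemma 5.** In the notation of Section 5.1, suppose that $n\ge1024\rho\,\mathcal N(u)$. Then $\hat R\preceq2R$ with probability at least $1-e^{-n/(32\rho^2)}$.

*Proof.* Let $\mathcal F=\{f:\langle f,(u+\Sigma)f\rangle=1\}$ and $\Phi(y)=\min\{y^2,\rho\}$. We have $y^2-\Phi(y)\le y^4/(4\rho)$, and $\mathbb E\langle U,f\rangle^4\le\rho$ for $f\in\mathcal F$. Hence
$$\mathbb E\Phi(\langle U,f\rangle)\ge\langle f,\Sigma f\rangle-\tfrac14\qquad(f\in\mathcal F).$$
Put
$$V=\sup_{f\in\mathcal F}\Big\{\mathbb E\Phi(\langle U,f\rangle)-\frac1n\sum_{i\in S_1}\Phi(\langle U_i,f\rangle)\Big\}.$$
The function $\Phi$ is $2\sqrt\rho$-Lipschitz. With independent Rademacher signs $\varepsilon_i$, symmetrization and contraction [3, Chapter 11] give
$$\mathbb EV\le4\sqrt\rho\;\mathbb E\Big\|\frac1n\sum_{i\in S_1}\varepsilon_i(u+\Sigma)^{-1/2}U_i\Big\|\le4\sqrt{\frac{\rho\,\mathcal N(u)}n}\le\frac18.$$
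Changing one $U_i$ changes $V$ by at most $\rho/n$. The bounded differences inequality [3, Theorem 6.2] gives $\mathbb P(V>1/4)\le e^{-n/(32\rho^2)}$.

When $V\le1/4$, every $f\in\mathcal F$ satisfies
$$\langle f,(u+\hat\Sigma)f\rangle\ge u\|f\|^2+\langle f,\Sigma f\rangle-\tfrac12=\tfrac12.$$
Thus $u+\hat\Sigma\succeq\frac12(u+\Sigma)$, and inversion gives the claim. ∎
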